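# On the PIP Loss of Word Embedding: a Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give an elementary derivation of the bias-variance bound of Yin and Shen (2018) for the Pairwise Inner Product (PIP) loss. Their main theorem is stated as an exact inequality, but its proof discards higher-order terms. We show that the unrestricted statement is false for every exponent $\alpha\in[0,1]$. We prove it with the same constants and an explicit remainder, at every noise level and for every noise law of finite variance. For $\alpha>0$, the published inequality follows with no remainder once the noise is below an explicit threshold. For $\alpha=0$, no such threshold exists. The proof uses two short lemmas, and the only perturbation result it quotes is Weyl's inequality.

## 1 Introduction

Many word embeddings are computed by truncating the SVD of a noisy matrix. Keeping few dimensions loses signal, and keeping many admits noise. Yin and Shen (2018, Theorem 3), following Yin (2018), expressed this trade-off as a bound on the expected PIP loss. Their argument goes through principal angles and the CS decomposition, the Tracy–Widom law, a quadratic matrix equation for invariant subspaces (Stewart, 1990), and the spectrum of a Sylvester operator. We know of no later proof of their bound.

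However, that argument twice replaces a quantity by its linearization without estimating the error. Rigorous tools for related problems are available. Koltchinskii and Lounici (2016) control the error in linearizing a spectral projector by contour integration, and Jirak and Wahl (2023) use a contraction argument. For Gaussian noise, Mangoubi and Vishnoi (2022) bound Frobenius errors in terms of eigenvalue gaps using Dyson Brownian motion. For the PIP loss, it is enough to use the eigenvalue equation twice.

Our contributions are the following:

1. We replace the machinery of the original proof by the expansion of one squared norm (Lemma 1) and a direct use of the eigenvalue equation (Lemma 2).
2. We prove both parts of the theorem with explicit remainders. For $\alpha>0$ we recover the published inequality exactly, below an explicit noise level (Theorem 3).
3. We show by counterexamples that a correction is unavoidable. In particular, we do not prove the unrestricted statement, because it is false (Section 5).

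Throughout, $n\ge2$ is the vocabulary size. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, and $\|\cdot\|_2$ for the operator norm.

## 2 Preliminaries and Background

### 2.1 The Model and the Published Bound

The signal $M$ is a symmetric $n\times n$ matrix of rank $d$, and we observe $\tilde M=M+Z$. The noise $Z$ is symmetric. Its entries on and above the diagonal are iid, with mean zero and variance $\sigma^2>0$.

Let $\lambda_1\ge\dots\ge\lambda_n$ and $\tilde\lambda_1\ge\dots\ge\tilde\lambda_n$ be the singular values of $M$ and $\tilde M$, and put $\lambda_{n+1}=0$. As usual for symmetric matrices, the left singular vectors $u_i$ and $\tilde u_j$ are taken to be orthonormal eigenvectors. Neither matrix needs to be positive semidefinite.

Fix $1\le k\le d$ and $\alpha\in[0,1]$. The **PIP loss** between the oracle embedding $E$ and the trained embedding $\hat E$ is

$$L=\|EE^T-\hat E\hat E^T\|,\qquad EE^T=\sum_{i\le d}\lambda_i^{2\alpha}u_iu_i^T,\qquad \hat E\hat E^T=\sum_{j\le k}\tilde\lambda_j^{2\alpha}\tilde u_j\tilde u_j^T .$$

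Set

$$B=\sqrt{\sum_{i=k+1}^d\lambda_i^{4\alpha}},\qquad V=\sqrt{\sum_{j\le k}\lambda_j^{4\alpha-2}} .$$

The main theorem of Yin and Shen asserts that $\mathbb E L\le R_\alpha$, where

$$R_0=\sqrt{d-k+2\sigma^2\sum_{j\le k,\ i>d}(\lambda_j-\lambda_i)^{-2}}$$

and, for $0<\alpha\le1$,

$$R_\alpha=B+2\sqrt{2n}\,\alpha\sigma V+\sqrt2\,\sigma\sum_{m\le k}(\lambda_m^{2\alpha}-\lambda_{m+1}^{2\alpha})\sqrt{\sum_{j\le m<i}(\lambda_j-\lambda_i)^{-2}} .$$

Summation indices run between $1$ and $n$. The last expression is defined only if $\lambda_1>\dots>\lambda_{k+1}$, so we assume this whenever $\alpha>0$. Ties are allowed when $\alpha=0$.

We also use the notation

$$\eta=\|Z\|_2,\qquad z_{ij}=u_i^TZu_j,\qquad \delta=\min\{|\lambda_j-\lambda_i|:\ j\le k,\ i\le n+1,\ \lambda_i\ne\lambda_j\}.$$

Note that $0<\delta\le\lambda_k$.

### 2.2 Three Elementary Facts

**Weyl's inequality.** For every $j$, we have $|\tilde\lambda_j-\lambda_j|\le\eta$ (see Stewart and Sun, 1990).

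**Second moments.** For unit vectors $u,v$, independence of the entries gives

$$\mathbb E(u^TZv)^2=\sigma^2\Big(\sum_a u_a^2v_a^2+\sum_{a<b}(u_av_b+u_bv_a)^2\Big)\le\frac{\sigma^2}2\|uv^T+vu^T\|^2=\sigma^2\big(1+(u^Tv)^2\big).$$

Hence

$$\mathbb E z_{jj}^2\le2\sigma^2,\qquad \mathbb E z_{ij}^2\le\sigma^2\quad(i\ne j).\tag{1}$$

**Powers.** For $0<p\le2$,

$$1-t^p\le2(1-t)\quad(0\le t\le1),\qquad |t^p-1|\le p|t-1|+(t-1)^2\quad(t\ge0).\tag{2}$$

The first inequality follows from $t^p\ge t^2$. For the second, one of $t^p$ and $t^{p-1}$ is convex and the other is concave. Their tangents at $1$ therefore place $t^p$ between $1+p(t-1)$ and $t\,(1+(p-1)(t-1))=1+p(t-1)+(p-1)(t-1)^2$.

## 3 Overlaps: a Direct Route from the Noise to the Loss

We work with the **overlaps** $c_{ij}=u_i^T\tilde u_j$, which satisfy $\sum_ic_{ij}^2=1$. Let $P_m=\sum_{i\le m}u_iu_i^T$ and $\tilde P_m=\sum_{j\le m}\tilde u_j\tilde u_j^T$.

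The first lemma converts distances into overlaps. It is a variant of the projector identities of Reiß and Wahl (2020, Lemma 2.6 and equation (2.20)).

**Lemma 1.** Let $A=\sum_ix_iu_iu_i^T$ with $x_1=\dots=x_m=x$. Then

$$\|A-x\tilde P_m\|^2=\sum_{i>m}x_i^2+2x\sum_{j\le m<i}(x-x_i)c_{ij}^2 .$$

*Proof.* The left side expands to $\sum_{i>m}x_i^2+2mx^2-2x\sum_{j\le m}\sum_ix_ic_{ij}^2$. Substitute $m=\sum_{j\le m}\sum_ic_{ij}^2$. ∎

The second lemma bounds overlaps by the noise. Part (a) is the residual estimate in the proof of the Davis–Kahan theorem by Yu, Wang and Samworth (2015). Parts (b) and (c) come from inserting it back into the same equation, in the spirit of Jirak and Wahl (2023).

**Lemma 2.** For $j\le k$, write $\tilde u_j=g_j+h_j$, where $g_j$ is the projection of $\tilde u_j$ onto the span of $\{u_i:\lambda_i=\lambda_j\}$. Then:

- (a) $\sum_i(\lambda_j-\lambda_i)^2c_{ij}^2\le4\eta^2$, and hence $\|h_j\|\le\min(1,2\eta/\delta)$.
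- (b) $|\lambda_j-\lambda_i|\,|c_{ij}|\le|u_i^TZg_j|+r_{ij}$ for all $i$, where $\sqrt{\sum_ir_{ij}^2}\le2\eta\|h_j\|$.
- (c) If $\lambda_j$ is simple, then $|u_i^TZg_j|\le|z_{ij}|$ for all $i$, and $|\tilde\lambda_j-\lambda_j|\le|z_{jj}|+2\eta\|h_j\|$.

*Proof.* Let $\mu_i=\pm\lambda_i$ and $\tilde\mu_j=\pm\tilde\lambda_j$ be the eigenvalues belonging to $u_i$ and $\tilde u_j$. Since $Z=\tilde M-M$, we have $u_i^TZ\tilde u_j=(\tilde\mu_j-\mu_i)c_{ij}$. Therefore

$$|\tilde\lambda_j-\lambda_i|\,|c_{ij}|\le|u_i^TZ\tilde u_j|,\tag{3}$$

and by Weyl's inequality

$$|\lambda_j-\lambda_i|\,|c_{ij}|\le|u_i^TZ\tilde u_j|+\eta|c_{ij}|.\tag{4}$$

Taking the Euclidean norm of (4) over $i$ gives (a).

For (b), put $r_{ij}=|u_i^TZh_j|+\eta|u_i^Th_j|$. If $\lambda_i=\lambda_j$, there is nothing to prove. Otherwise $c_{ij}=u_i^Th_j$, and we insert $\tilde u_j=g_j+h_j$ into (4).

In (c) we have $g_j=c_{jj}u_j$, which gives the first claim. Since $1\le|c_{jj}|+\|h_j\|$, inequality (3) and Weyl's inequality give

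$$|\tilde\lambda_j-\lambda_j|\le|u_j^TZ\tilde u_j|+\eta\|h_j\|\le|z_{jj}|+2\eta\|h_j\|.\qquad∎$$

## 4 How Much Does Noise Add to the PIP Loss?

We first bound $L$ for an arbitrary symmetric $Z$. Randomness enters only in Section 4.3.

### 4.1 The Special Case: $\alpha=0$

**Theorem 1.** Let $\alpha=0$. Then $L^2\le d-k+8V^2\eta^2$. If $\lambda_k>\lambda_{k+1}$, then also

$$L^2\le d-k+2\sum_{j\le k,\ i>d}\frac{z_{ij}^2}{\lambda_j^2}+16V^2\eta^2\min(1,2\eta/\delta).$$

*Proof.* Lemma 1, with $A=P_d$ and $m=k$, gives

$$L^2=d-k+2\sum_{j\le k,\ i>d}c_{ij}^2 .$$

As $\lambda_i=0$ for $i>d$, the first claim follows from Lemma 2(a).

Put $y_j=\sqrt{\sum_{i>d}(u_i^TZg_j)^2}\le\eta$. By Lemma 2(b),

$$\lambda_j^2\sum_{i>d}c_{ij}^2\le(y_j+2\eta\|h_j\|)^2\le y_j^2+8\eta^2\|h_j\| .$$

If $\lambda_k>\lambda_{k+1}$, then $\{1,\dots,k\}$ is a union of complete groups $J$ of equal singular values. Let $\Pi$ project onto the span of $\{u_j:j\in J\}$. Bessel's inequality for the vectors $\tilde u_j$ gives

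$$\sum_{j\in J}(u_i^TZg_j)^2\le\|\Pi Zu_i\|^2=\sum_{j\in J}z_{ij}^2 .$$

Hence $\sum_{j\le k}y_j^2/\lambda_j^2\le\sum_{j\le k,\,i>d}z_{ij}^2/\lambda_j^2$. The bound on $\|h_j\|$ in Lemma 2(a) finishes the proof. ∎

### 4.2 The Generic Case: $\alpha\in(0,1]$

We keep the idea of Yin and Shen of telescoping over the projectors $P_m$, and their division of the loss into bias, magnitudes and directions.

**Theorem 2.** Let $0<\alpha\le1$. Then

$$L\le B+2\alpha\sqrt{\sum_{j\le k}\lambda_j^{4\alpha-2}z_{jj}^2}+\sqrt2\sum_{m\le k}(\lambda_m^{2\alpha}-\lambda_{m+1}^{2\alpha})\sqrt{\sum_{j\le m<i}\frac{z_{ij}^2}{(\lambda_j-\lambda_i)^2}}+30kV\frac{\eta^2}{\delta}.$$

*Proof.* Write $p=2\alpha$, $a_i=\lambda_i^p$ and $\rho=\eta^2/\delta$. Lemma 2(a), inequality (2) and Cauchy–Schwarz give, for $j\le k$ and $i>j$,

$$2\eta\|h_j\|\le4\rho,\qquad a_j-a_i\le2\lambda_j^{p-1}(\lambda_j-\lambda_i),\qquad\sum_{m\le k}\lambda_m^{p-1}\le\sqrt k\,V.\tag{5}$$

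With $A=\sum_i\min(a_i,a_{k+1})u_iu_i^T$, summation by parts gives

$$EE^T-\hat E\hat E^T=(A-a_{k+1}\tilde P_k)+\sum_{j\le k}(\lambda_j^p-\tilde\lambda_j^p)\tilde u_j\tilde u_j^T+\sum_{m\le k}(a_m-a_{m+1})(P_m-\tilde P_m).\tag{6}$$

*Bias.* By Lemma 1, the first term has squared norm $B^2+2a_{k+1}T$, where $T=\sum_{j\le k<i}(a_{k+1}-a_i)c_{ij}^2\ge0$. Since $a_{k+1}\le B$, its norm is at most $B+T$. For $j\le k<i$ we have $a_{k+1}\le a_j$ and $\lambda_j-\lambda_i\ge\delta$. So by (5) and Lemma 2(a),

$$T\le\sum_{j\le k}\frac{2\lambda_j^{p-1}}{\delta}\sum_i(\lambda_j-\lambda_i)^2c_{ij}^2\le8\sqrt k\,V\rho .$$

*Magnitudes.* By (2), Weyl's inequality, Lemma 2(c) and $\lambda_j\ge\delta$,

$$|\tilde\lambda_j^p-\lambda_j^p|\le p\lambda_j^{p-1}|\tilde\lambda_j-\lambda_j|+\lambda_j^{p-2}\eta^2\le\lambda_j^{p-1}(p|z_{jj}|+9\rho).$$

The second term of (6) thus has norm at most $p\sqrt{\sum_{j\le k}\lambda_j^{2p-2}z_{jj}^2}+9V\rho$.

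*Directions.* By Lemma 1 applied to $P_m$, and then Lemma 2(b) and (c),

$$\frac{\|P_m-\tilde P_m\|}{\sqrt2}=\sqrt{\sum_{j\le m<i}c_{ij}^2}\le\sqrt{\sum_{j\le m<i}\frac{z_{ij}^2}{(\lambda_j-\lambda_i)^2}}+\frac{4\sqrt k\,\rho}{\lambda_m-\lambda_{m+1}} .$$

Multiply by $\sqrt2(a_m-a_{m+1})$ and sum over $m\le k$. By (5), the last fractions contribute at most $8\sqrt2\,kV\rho$.

The three remainders add up to $(8\sqrt k+9+8\sqrt2\,k)V\rho\le30kV\rho$. ∎

### 4.3 The Bias-Variance Trade-off with Its Remainder

**Theorem 3 (Main theorem).** In the model of Section 2.1, the following hold for every $\sigma$ and every noise law.

1. When $\alpha=0$, we have $\mathbb EL\le\sqrt{R_0^2+\varepsilon}$, where
$$\varepsilon=\begin{cases}16V^2\,\mathbb E[\eta^2\min(1,2\eta/\delta)]&\text{if }\lambda_k>\lambda_{k+1},\\ 8V^2\,\mathbb E\eta^2&\text{if }\lambda_k=\lambda_{k+1}.\end{cases}$$

2. When $0<\alpha\le1$,
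$$\mathbb EL\le R_\alpha-2\sqrt2(\sqrt n-1)\alpha\sigma V+\frac{30kV}{\delta}\,\mathbb E\eta^2 .$$
In particular, the published inequality $\mathbb EL\le R_\alpha$ holds whenever
$$\mathbb E\eta^2\le\frac{\alpha\delta\sigma\sqrt n}{40k},\tag{7}$$
and so for every noise law once $\sigma\le\alpha\delta/(40kn^{3/2})$.

*Proof.* Take expectations in Theorems 1 and 2, using (1) and $\mathbb E\sqrt X\le\sqrt{\mathbb EX}$. In Theorem 2 the magnitude term contributes at most $2\sqrt2\alpha\sigma V$, whereas $R_\alpha$ allows $2\sqrt{2n}\,\alpha\sigma V$. This difference is the negative term in part 2.

For $n\ge2$ we have $2\sqrt2(\sqrt n-1)\ge\frac34\sqrt n$, so under (7) the negative term absorbs the remainder. The last claim follows from $\mathbb E\eta^2\le\mathbb E\|Z\|^2=n^2\sigma^2$. ∎

To see the size of $\varepsilon$, fix $M$, let $Z=\sigma W$ with the law of $W$ fixed, and let $\sigma\to0$. If $\lambda_k>\lambda_{k+1}$, dominated convergence gives $\varepsilon=o(\sigma^2)$. The published variance term therefore holds with its exact constant to leading order. If $\lambda_k=\lambda_{k+1}$, then $k<d$ and $R_0\ge1$, so $\mathbb EL\le R_0+4V^2n^2\sigma^2$. Thus Theorem 3 contains the published theorem, read as a first-order statement, in every case where $R_\alpha$ is defined.

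For Gaussian noise, $\mathbb E\eta^2\le Cn\sigma^2$ with an absolute constant $C$ (Vershynin, 2018, Section 4.4). Condition (7) then holds once $\sigma\sqrt n\le\alpha\delta/(40Ck)$.

## 5 Three Counterexamples

In this section we show why Theorem 3 has to differ from the published statement. The examples are not used above, and they are verified in the appendix.

### 5.1 The Unrestricted Bound Fails for Every $\alpha$

**Proposition 1.** For each $n\ge2$ there is an instance with $k=d=1$ such that, for all $\alpha\in[0,1]$,

$$\mathbb EL\ge\frac{\sqrt2}{e}\cdot\frac{n-1}{n+1}\qquad\text{and}\qquad R_\alpha\le\frac{12}{\sqrt{n+1}} .$$

So no constant multiple of $R_\alpha$ is a valid bound under the published hypotheses.

### 5.2 Small Noise Does Not Remove the Remainder at $\alpha=0$

**Proposition 2.** Let $M=\operatorname{diag}(1,0)$, $k=1$ and $\alpha=0$, and let the noise entries be $\pm\sigma$ with equal probability. Then $\mathbb EL>R_0$ for all sufficiently small $\sigma>0$.

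### 5.3 The Threshold Must Depend on $\alpha$, Even for Gaussian Noise

**Proposition 3.** Let $M=\operatorname{diag}(2,1,0)$ and $k=1$, and let the noise be Gaussian with any fixed $\sigma>0$. Then $\mathbb EL>R_\alpha$ for all sufficiently small $\alpha>0$.

This failure has a different source from linearization. The telescoping step in the proof of Theorem 2 of Yin and Shen omits the boundary term $\lambda_{k+1}^{2\alpha}(P_k-\tilde P_k)$, which is generally nonzero when $k<d$. In (6) we combine that term with the bias, where it costs only the second-order quantity $T$.

## 6 Conclusion

In this paper, we derived the bias-variance trade-off for the PIP loss from two short lemmas on overlaps. The formula of Yin and Shen is valid up to an explicit remainder. For $\alpha>0$ it is valid as written under condition (7), and without any restriction it is false. The remainder grows as the gap $\delta$ shrinks, and we make no claim that (7) holds for a particular corpus.

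## 7 Appendix

### 7.1 Proof of Proposition 1

Let $M=e_1e_1^T$ and $N=n(n+1)/2$. Let each of the $N$ independent noise entries equal $2$ or $-2$ with probability $1/(2N)$ each, and $0$ otherwise. Then $\sigma^2=8/(n(n+1))$. For every $\alpha\in[0,1]$,

$$R_\alpha=2\sqrt{2n}\,\alpha\sigma+\sqrt{2(n-1)}\,\sigma\le3\sqrt{2n}\,\sigma=\frac{12}{\sqrt{n+1}} .$$

Consider the event that exactly one independent entry is nonzero and that it lies outside the first row. Its probability is

$$\frac{N-n}{N}\Big(1-\frac1N\Big)^{N-1}\ge\frac1e\cdot\frac{n-1}{n+1}.$$

On this event $\tilde M$ is block diagonal, $\tilde\lambda_1=2$, and $\tilde u_1$ is orthogonal to $e_1$. Hence $L=\sqrt{1+2^{4\alpha}}\ge\sqrt2$. ∎

### 7.2 Proof of Proposition 2

Here $R_0=\sqrt2\,\sigma$. For $\sigma<1/2$ the trace of $\tilde M$ is positive, so $\tilde u_1$ belongs to the larger eigenvalue. Put $s=(Z_{11}-Z_{22})/\sigma$ and $t=\sigma/(1+\sigma s)$. The angle $\theta\in(0,\pi/4)$ between the lines spanned by $\tilde u_1$ and $e_1$ satisfies $\tan2\theta=2t$. Therefore

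$$L^2=2\sin^2\theta=1-(1+4t^2)^{-1/2}=2t^2-6t^4+O(t^6),$$

and $L=\sqrt2\,(t-\frac32t^3)+O(t^5)$.

Since $|s|\le2$, $\mathbb Es=0$ and $\mathbb Es^2=2$, we have $\mathbb Et=\sigma+2\sigma^3+O(\sigma^4)$ and $\mathbb Et^3=\sigma^3+O(\sigma^4)$. Thus

$$\mathbb EL=\sqrt2\,\Big(\sigma+\frac12\sigma^3\Big)+O(\sigma^4),$$

which exceeds $R_0$ for small $\sigma$. ∎

### 7.3 Proof of Proposition 3

As $\alpha\downarrow0$,

$$R_\alpha=1+\sqrt6\,\alpha\sigma\,2^{2\alpha}+\sqrt{5/2}\,\sigma\,(2^{2\alpha}-1)\longrightarrow1 .$$

Meanwhile $L$ converges almost surely to $\|P_2-\tilde P_1\|$, which equals $\sqrt{1+2c_{31}^2}$ by Lemma 1. The law of $\tilde M$ has full support among symmetric matrices, so $c_{31}\ne0$ with positive probability. Fatou's lemma gives $\liminf_{\alpha\downarrow0}\mathbb EL>1$. ∎
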